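# A Sharp Conditioning Law for Latent Junction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms for latent junction trees invert, at each separator, a matrix that links the hidden states to a window of observed variables. The required rank can be reached with a few large observations or with many small ones. We determine what the second option costs in the best possible case. Suppose that each clique along a path injects collision entropy $h$ and passes at most $q$ states to its side branch. Then the smallest singular value is at most $\exp(-(\tfrac14-o(1))h^2/\ln q)$, up to normalization, and the constant is optimal. For factorial HMMs with $m$ copies of a reversible chain, we find the exact exponent over all observation tables and windows. The best value is $\exp(-(c+o(1))m^2/\ln q)$, where $c$ is the area under a distortion-rate curve defined by the eigenvalues of one chain. The obstruction is also information-theoretic: estimating a single table, with all other parameters known, takes $\exp(\Omega(m^2/\ln q))$ samples. For tables bounded away from zero, we find the optimal constant here as well.

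## 1 Introduction

Spectral algorithms learn latent variable models without local search. They replace the conditional probability tables (CPTs) by an *observable representation* computed from marginals of the data (Hsu et al., 2009). Parikh et al. (2012) extended this approach to latent junction trees, with factorial HMMs (Ghahramani & Jordan, 1997) and dynamic Bayesian networks among the motivating examples.

Their method needs a window of observed variables on each side of a separator, with at least as many joint states as the separator has. They point out that either a few high-dimensional observations or many low-dimensional ones can serve. Their sample bound is exponential in the order of the clique tensors. It also depends on two singular values, $\alpha$ and $\beta$, which are treated as properties of the particular parameters.

This suggests a question. *If the windows are built from small observations, how large can $\alpha$ and $\beta$ be for the most favorable parameters?* One might hope that the cost stays singly exponential in the treewidth, as it does for inference.

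Earlier work concerns generic or random parameters. Long enough windows have full rank for generic HMMs (Allman et al., 2009), and logarithmic length suffices (Huang et al., 2016). Sharan et al. (2017) and Bhaskara et al. (2019) obtain polynomial guarantees under sparsity assumptions on the transitions. The closest negative result is also due to Sharan et al. (2017). They show that polynomially many samples cannot determine a walk on a random regular graph of polynomial degree, seen through a random table with a polylogarithmic alphabet. That result leaves open whether better tables could help, and it does not give the rate of degradation.

We give three answers, each with a matching construction.

- **General junction trees (Theorem 1).** Along a path with narrow side branches, $\ln(1/\beta)$ grows at least as the *square* of the entropy injected per clique. The optimal constant is $1/4$.
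- **Factorial HMMs (Theorem 2).** We find the best possible exponents of $\alpha$ and $\beta$. For $m$ binary chains with second eigenvalue $\lambda$, and $q$ observed symbols, the optimum is
$$\beta=|\lambda|^{\left(\frac12-\frac1{4\ln 2}+o(1)\right)m^2/\log_2 q}.$$
- **Arbitrary estimators (Theorem 3).** For fixed $q$, learning one observation table of a factorial HMM takes a number of samples superpolynomial in the size of the table, whatever the other tables are.

The key idea is that an observation can remove only a factor $q$ from the dimension of the part of the state that is still unread. The remainder must survive another transition. This dimension count is akin to arguments for controllability Gramians (Pasqualetti et al., 2014). The harder step is to show that it is tight. We design observation tables that keep the unread part compressed into the most slowly decaying eigenvectors, even though observations have no influence on the hidden dynamics.

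**Organization of paper.** Sections 2 and 3 fix the notation and the models. Section 4 treats general junction trees. Sections 5 and 6 give the upper bound and the construction for factorial HMMs. We then discuss consequences and analyze sample complexity.

## 2 Singular Value Notation

We write $\sigma_j(A)$ for the $j$th largest singular value of $A$, taken to be zero when $j$ exceeds the rank.

**Products.** We use the standard inequality (Horn & Johnson, 1991, Theorem 3.3.16)
$$\sigma_{1+r_1+\dots+r_L}(A_L\cdots A_1)\le\prod_{t=1}^L\sigma_{1+r_t}(A_t).\tag{1}$$
The singular values of $A\otimes B$ are the products $\sigma_i(A)\sigma_j(B)$. Deleting rows or columns does not increase any singular value. Also, $\sigma_j(A)^2\le\|A\|_F^2/j$.

**Probability matrices.** The columns of $\mathbb P(U|V)$ are indexed by the states of $V$. If there are $c$ of them, the operator norm is at most $\sqrt c$.

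## 3 Latent Junction Trees

**Windows.** Root a junction tree whose internal cliques have three neighbors and whose observed variables appear in leaves. Let $S_0$ be a separator with $K$ joint states. Let $\mathscr O$ and $\mathscr O_-$ be finite sets of observed variables below and above it. Define
$$\beta=\sigma_K(\mathbb P(\mathscr O|S_0)),\qquad \alpha=\sigma_K(\mathbb P(\mathscr O,\mathscr O_-)).$$
The parameters of Parikh et al. (2012) are the minima of these quantities over the separators.

**Spines.** A *spine* is a downward path of cliques $C_1,\dots,C_L$ starting below $S_0$. Clique $C_t$ has parent separator $S_{t-1}$ and child separators $S_t$ and $Y_t$. We assume that each side separator $Y_t$ has at most $q$ states, where $q\ge2$. The matrix
$$B_t=\mathbb P(Y_t,S_t|S_{t-1})$$
is a flattening of the clique tensor of Parikh et al.

In a sequence model, $S_t$ is the hidden state at time $t$ and $Y_t$ is the observation $X_t$. No inversion is needed on the edge to an observation, so the separators of interest are the $S_t$.

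**Factorial HMMs.** Fix an invertible $k\times k$ transition matrix $M$, with $k\ge2$, that has positive entries and is reversible with respect to a distribution $\pi$. Every binary chain with positive entries and distinct rows qualifies.

The state $S_t$, for $t\in\mathbb Z$, consists of $m$ independent stationary copies of this chain. Thus $K=k^m$, and $T=M^{\otimes m}$ acts on functions by $(Tu)(S_t)=\mathbb E[u(S_{t+1})|S_t]$. The observation $X_t\in\{1,\dots,q\}$ is drawn from an arbitrary table $\mathbb P(X_t|S_t)$. The tables may depend on $t$, as in the experiments of Parikh et al. For the separator $S_0$, the window $\mathscr O$ lies at times $t\ge1$ and $\mathscr O_-$ at times $t\le0$.

For this model, asymptotic statements refer to $m\to\infty$ with $k\le q=e^{o(m)}$. Implied constants depend only on $M$. We put
$$y=m/\ln q,\qquad \Lambda=my=m^2/\ln q .$$
Since $y\to\infty$, a product of $o(y)$ factors of size $e^{O(m)}$ is $e^{o(\Lambda)}$.

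## 4 Conditioning along a Spine

### 4.1 A product inequality

Let $W=\mathbb P(Y_1,\dots,Y_L,S_L|S_0)$. The junction tree factorization gives
$$W=(I\otimes B_L)\cdots(I\otimes B_2)B_1,\tag{2}$$
where the $t$th factor contains at most $q^{t-1}$ copies of $B_t$. Every window $\mathscr O$ is independent of $S_0$ given $(Y_1,\dots,Y_L,S_L)$. Hence, however large the window is,
$$\sigma_j(\mathbb P(\mathscr O|S_0))\le\sqrt{q^L\,\#\mathrm{states}(S_L)}\;\sigma_j(W).\tag{3}$$

**Lemma 1** *Any product of the form (2), stochastic or not, satisfies*
$$\sigma_j(W)\le\prod_{t=1}^L\sigma_{\lceil j/(Lq^{t-1})\rceil}(B_t).$$

*Proof.* Put $a_t=\lceil j/(Lq^{t-1})\rceil-1$ and $r_t=q^{t-1}a_t$. Then $\sum_t r_t<j$ and $\sigma_{1+r_t}(I\otimes B_t)\le\sigma_{1+a_t}(B_t)$. Apply (1). ∎

### 4.2 The entropy law

The collision entropy of a distribution $p$ is $-\ln\sum_i p_i^2$.

**Theorem 1** *Let $x=h/\ln q\ge1$. Suppose $S_0$ starts a spine of length $L=\lfloor x\rfloor$, every $S_t$ has at most $K$ states, and every column of every $B_t$ has collision entropy at least $h$. Then, for every window,*
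$$\beta\le\sqrt K\exp\Big(-\tfrac14(x-1)^2\ln q+\tfrac12x\ln x\Big).$$
*As $x\to\infty$, this is $\sqrt K\exp(-(\frac14-o(1))h^2/\ln q)$. The constant $\frac14$ is optimal for every $q$.*

*Proof.* We have $\|B_t\|_F^2\le Ke^{-h}$, so $\sigma_j(B_t)^2\le Ke^{-h}/j$. Lemma 1 and (3) give
$$\beta^2\le Kq^L\prod_{t=1}^L\big(Lq^{t-1}e^{-h}\big)=K\,L^L\,q^{L(L+1)/2-xL}.$$
Since $x-1\le L\le x$, the exponent of $q$ is at most $-L(x-1)/2\le-(x-1)^2/2$. This proves the bound.

For optimality, take the state space $\mathbb Z_q^J$. A transition draws $j\in\{0,\dots,J\}$ with probability $p_j=q^{j/2}/Z$ and resamples the first $j$ digits uniformly. The normalizer satisfies $q^{J/2}\le Z\le4q^{J/2}$. Let $X_t$ be digit $t$ of $S_t$, for $1\le t\le J$. Each column of $B_t$ has Euclidean norm at most $\sum_jp_jq^{-j/2}=(J+1)/Z$. We may therefore take $h=J\ln q-2\ln(J+1)$.

A character of $\mathbb Z_q^J$ that involves only digits $t,\dots,J$ is an eigenfunction of the transition, with eigenvalue at least $p_{t-1}$. Conditioning backwards from time $J$ gives, for every character $\chi$,
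$$\mathbb E[\chi(X_1,\dots,X_J)|S_0]=c_\chi\,\chi(S_0),\qquad c_\chi\ge\prod_{t=1}^Jp_{t-1}\ge4^{-J}q^{-J(J+1)/4}.$$
The characters form an orthogonal basis, so $\beta=\min_\chi c_\chi\ge\exp(-(\frac14+o(1))h^2/\ln q)$ as $J\to\infty$. The factor $\sqrt K$ is of lower order. ∎

**Example.** Consider a dynamic Bayesian network with $m$ hidden $k$-state variables and one $q$-ary observation per slice, where $\ln q=o(m)$. If no entry of a hidden variable's CPT exceeds $1-\delta$, we may take $h=\delta m$. For fixed $k$ and $\delta$ we get $\beta\le\exp(-(\frac14-o(1))\delta^2m^2/\ln q)$, however the variables are coupled.

**Example.** A random walk on any $d$-regular graph has $h\ge\ln d$. So $\beta=K^{-\omega(1)}$ for every observation table as soon as $\ln d=\omega(\sqrt{\ln K\ln q})$. For polylogarithmic $q$, this is far below polynomial degree.

## 5 Spectrum of a Factorial HMM

Theorem 1 uses only the Frobenius norm of the transition. For a factorial HMM we can use its whole spectrum.

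### 5.1 A distortion-rate curve

Let $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_k|>0$ be the eigenvalues of $M$, and put $w_a=-\ln|\lambda_a|$. With $H$ denoting Shannon entropy in nats, define for $0\le x,R\le\ln k$
$$D(x)=\min\Big\{\sum_a\nu_aw_a:\ \nu\text{ a distribution},\ H(\nu)\ge x\Big\},\qquad \Phi(R)=\int_0^RD(x)\,dx .$$
The function $D$ is nondecreasing, convex and continuous, and it is positive for $x>0$. Hence $\Phi$ is convex and Lipschitz.

Let $\mu^{(n)}_j$ be the $j$th largest absolute eigenvalue of $M^{\otimes n}$. For $x\le\ln k$, set
$$d_n(x)=-\tfrac1n\ln\mu^{(n)}_{\lceil e^{nx}\rceil}.$$
This function is nondecreasing, is bounded by $w_k$, and vanishes for $x\le0$.

**Lemma 2** *As $n\to\infty$, $\int_0^Rd_n\to\Phi(R)$ uniformly in $R\in[0,\ln k]$.*

*Proof.* The eigenvalues are indexed by words of length $n$. A word of type $\nu$ has absolute eigenvalue $\exp(-n\sum_a\nu_aw_a)$. There are at most $(n+1)^k$ types, and type $\nu$ has between $(n+1)^{-k}e^{nH(\nu)}$ and $e^{nH(\nu)}$ words (Cover & Thomas, 2006, Chapter 11).

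Fix $0<x'<x<x''<\ln k$. Words of mean weight below $D(x')$ have types of entropy below $x'$. For large $n$ there are fewer than $e^{nx}$ of them, so $d_n(x)\ge D(x')$. Types converging to a minimizer for $D(x'')$ eventually have more than $e^{nx}$ words, so $\limsup d_n(x)\le D(x'')$. Thus $d_n\to D$ on $(0,\ln k)$, and bounded convergence finishes the proof. ∎

**Example.** For $k=2$, $D(x)=w_2H^{-1}(x)$, where $H^{-1}$ inverts the binary entropy on $[0,\frac12]$. Up to scale, this is the distortion-rate function of a fair bit at rate $\ln2-x$. Since $\int_0^{1/2}H(p)\,dp=\frac14$, we have $\Phi(\ln2)=w_2(\frac{\ln2}2-\frac14)$.

### 5.2 The upper bound

**Proposition 1** *Let $L=\lceil y\ln k\rceil$. Uniformly over tables, windows and $1\le j\le K$, each of the matrices $W$, $\mathbb P(\mathscr O|S_0)$ and $\mathbb P(\mathscr O_-|S_0)$ satisfies*
$$\sigma_j\le\exp\Big(-\big(\Phi(\tfrac{\ln j}m)-o(1)\big)\Lambda\Big).$$

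*Proof.* We have $B_t=E_tT^\top$, where $E_t$ stacks the $q$ matrices $\mathrm{diag}\,\mathbb P(X_t=x|S_t=\cdot)$. Note that $\|E_t\|\le1$. With $\Pi=\mathrm{diag}\,\mathbb P(S_0)$,
$$(I\otimes\Pi^{-1/2})B_t\Pi^{1/2}=E_t\,\Pi^{-1/2}T^\top\Pi^{1/2}.$$
By reversibility, $\Pi^{-1/2}T^\top\Pi^{1/2}$ is symmetric, with singular values $\mu^{(m)}_j$. The product (2) of these rescaled matrices is $W$ rescaled at its two ends, which changes singular values by factors $e^{O(m)}$. So, for any length $L=O(y)$, Lemma 1 and (3) give
$$\sigma_j(W),\ \sigma_j(\mathbb P(\mathscr O|S_0))\ \le\ e^{O(m)}\prod_{t=1}^L\mu^{(m)}_{\lceil j/(Lq^{t-1})\rceil}.\tag{4}$$

Take $L=\lceil y\ln k\rceil$ and $R'=\frac1m\ln(j/L)$. By monotonicity of $d_m$, the negative logarithm of the product is
$$m\sum_{t=1}^Ld_m\Big(R'-\frac{t-1}y\Big)\ge\Lambda\int_0^{\max(R',0)}d_m .$$
Lemma 2 gives the claim for $W$ and $\mathscr O$.

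The past is handled by time reversal. Including $X_0$ replaces $W$ by $(I_q\otimes W)E_0$. This changes the index $j$ in the bound to $\lceil j/q\rceil$, which is absorbed in the $o(1)$. ∎

## 6 Optimal Observation Tables

We now construct tables that attain Proposition 1. We work with the transpose of $\mathbb P(\mathscr O|S_0)$ and look for small unbiased estimators of functions of the hidden state.

### 6.1 Reads and gates

Fix the last time $t'$ of a window. The *cost* of a function $u$ at time $t\le t'$ is the least $\|\Psi\|_\infty$ such that
$$\mathbb E[\Psi(X_{t+1},\dots,X_{t'})|S_t]=u(S_t).$$
Cost is homogeneous and subadditive. The constant function $1$ has cost $1$.

We proceed backwards in time, and a *step* passes from $t$ to $t-1$. If $g(S_t)=\mathbb E[\psi(X_t)|S_t]$, then multiplying $\Psi$ by $\psi(X_t)$ performs the map
$$u\mapsto T(gu)\tag{5}$$
and multiplies the cost by at most $\|\psi\|_\infty$. We use two kinds of tables, both with all entries at least $1/(2q)$.

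- A **read** partitions the hidden states into at most $q$ classes. With probability $\frac12$ it emits the class, and otherwise a uniform symbol. Taking $\psi=2\cdot\mathbf 1_z-1/q$ makes $g$ the indicator of any chosen class $z$.
- A **gate** is specified by one nonzero real function $g$. Symbols $1$ and $2$ have probabilities $\frac1q\big(1\pm\frac{g}{2\|g\|_\infty}\big)$, and the others have probability $\frac1q$. Taking $\psi=q\|g\|_\infty(\mathbf 1_1-\mathbf 1_2)$ yields $g$.

Any step can be *skipped* by taking $\psi=g=1$.

A set $A$ of chains is *visible at cost $C$* if every function $u$ of those chains has cost at most $C\|u\|_\infty$. The operator $T^{-1}$ preserves the space of such functions and has norm $e^{O(m)}$. A skipped step therefore leaves $A$ visible at cost $Ce^{O(m)}$.

Similarly, reading the joint state $z$ of up to $\lfloor\log_kq\rfloor$ further chains adds them to $A$, at cost $Ce^{O(m)}$. To see this, write $T^{-1}u=\sum_z\mathbf 1_zu_z$, with each $u_z$ a function of $A$, and apply (5).

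### 6.2 Transferring a function between chains

A gate is only a diagonal operator. Nevertheless, three gates can apply an arbitrary linear map. The device is analogous to one-bit teleportation in quantum circuits (Zhou et al., 2000). Write $T_U$ for the transition matrix of a set $U$ of chains.

**Lemma 3** *Let $U$ and $V$ be disjoint sets of chains. Let $G$ be a linear map from functions of $U$ to functions of $V$, with entries bounded by $e^{O(m)}$. There are three gates, each bounded by $e^{O(m)}$, that send $f\cdot v$ to $(Gf)\cdot T^3v$ for every function $f$ of $U$ and every function $v$ of the chains outside $U\cup V$.*

*Proof.* Fix a state $o$ of $U$. Use the gates
$$g_1=\frac{(T_V^{-3}G)(s_V,s_U)}{T_U(o,s_U)},\qquad g_2=\mathbf 1[s_U=o],\qquad g_3=\frac1{T_U(s_U,o)}.$$
They obey the bound because $M$ is positive and invertible. After the first step, the restriction of the function to $s_U=o$ is $(T_V^{-2}Gf)\cdot Tv$. After the second step, the function is $T_U(s_U,o)\cdot(T_V^{-1}Gf)\cdot T^2v$. The third step gives $(Gf)\cdot T^3v$. ∎

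### 6.3 The schedule

Set
$$b=\lceil m/\sqrt y\,\rceil,\quad n=\lfloor m/b\rfloor-2,\quad \ell=\lceil y^{1/4}\rceil,\quad Q=q^\ell,\quad \Delta=\frac{\ln Q}b=\Theta(y^{-1/4}).$$
Divide the chains into $n$ *data blocks*, one *digit block* and one *spare block*, each of size $b$. Fewer than $b$ chains are left over. Note that $b\to\infty$, $n\le\sqrt y$ and $\ell b=O(m)$.

Let $\phi_1=1,\phi_2,\dots,\phi_{k^b}$ be eigenfunctions of $M^{\otimes b}$, orthonormal under $\pi^{\otimes b}$ and sorted by decreasing absolute eigenvalue. They and their dual functionals have entries bounded by $e^{O(b)}$.

For large $m$, the digit block contains $\ell$ disjoint groups of $c=\lceil\log_kq\rceil$ chains. Partition the states of each group into $q$ nonempty classes. Reading the groups in order and selecting classes $z=(z_1,\dots,z_\ell)$ turns the constant function into
$$\xi_z=\bigotimes_{i=1}^\ell(M^{\otimes c})^{\ell-i+1}\mathbf 1_{z_i}.$$
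These $Q$ functions are linearly independent. Dual functionals are obtained by undoing the powers of $M$ and evaluating at a point, so their entries are bounded by $e^{O(\ell b)}=e^{O(m)}$.

Number the choices of $z$ from $1$ to $Q$. Using the dual functionals, we obtain a linear map $G$, with entries bounded by $e^{O(m)}$, such that
$$G(\phi_j\,\xi_z)=\phi_{(j-1)Q+z}\qquad\text{whenever }(j-1)Q+z\le k^b.\tag{6}$$

---
**Algorithm 1** One period of observation tables, listed backwards in time

**In:** $M$, $m$, $q$

**Out:** A sequence of reads and gates

1. For each data block $i=1,\dots,n$:
   - (a) Place six mirror gates, defined below.
   - (b) Read the $\ell$ groups of the digit block.
   - (c) By Lemma 3, apply $G$ from block $i$ and the digit block to the spare block. Then move the result back to block $i$. This takes six gates.
2. Read all chains outside the data blocks, $\lfloor\log_kq\rfloor$ at a time.
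---

The mirror gates are the gates that (c) would use if the groups were read in the opposite order, listed backwards. The periodic schedule therefore has the same form when time is reversed, and the reads in (b) serve both directions. A period has $O(y^{3/4})$ steps, of which only $O(\sqrt y)$ lie outside (b).

**Proposition 2** *The following hold with windows of length $O(y)$ and tables whose entries are at least $1/(2q)$.*

*(i) Under the periodic schedule, at every time, the set of all chains is visible at cost $\exp((\Phi(\ln k)+o(1))\Lambda)$. This holds both from the future and from the past.*

*(ii) For any set $A$ of $\rho m$ chains, there are tables at times $t\ge1$ that make $A$ visible at time $0$ at cost $\exp((\Phi(\rho\ln k)+o(1))\Lambda)$.*

*Proof.* Start from the constant function at the beginning of a period. For now, skip steps 1(a) and 2. Put $x_r=\min(r\Delta,\ln k)$ and $N_r=e^{bx_r}=\min(Q^r,k^b)$.

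We track the largest cost of a product $u=\phi_{j_1}\otimes\dots\otimes\phi_{j_n}$ over the data blocks, where each $j_i$ is at most the current *capacity* of block $i$. Initially all capacities are $1$. During period $r$, they rise one block at a time from $N_{r-1}$ to $N_r$.

Consider the update of block $i$. The product $u$ is an eigenfunction of $T$, with eigenvalue $\kappa$ satisfying $|\kappa|\ge e^{-md_b(x_r)}$. Step (b) turns it into $\kappa^\ell u\,\xi_z$ for any chosen $z$, with a cost factor of at most $2^\ell$. By (6), step (c) then replaces $j_i$ by $(j_i-1)Q+z$ and restores the constant function on the digit and spare blocks. Every index up to $N_r$ arises in this way.

Each gate or skipped step contributes a factor $e^{O(m)}$, including the division by eigenvalues needed to restore the normalization. Hence period $r$ increases the logarithm of the cost by at most
$$n\ell m\,d_b(x_r)+O(m\sqrt y)\ \le\ \Lambda\Delta\,d_b(x_r)+O(m\sqrt y).$$
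Sum over $r$ periods, where $r\le\lceil(\ln k)/\Delta\rceil=O(y^{1/4})$. Since $d_b$ is monotone and bounded, the total is at most
$$\Lambda\int_0^{x_r}d_b+O(\Lambda\Delta)+O(my^{3/4})=(\Phi(x_r)+o(1))\Lambda,\tag{7}$$
by Lemma 2. These periods take $O(y)$ steps.

For (i), run $r=\lceil(\ln k)/\Delta\rceil$ periods. The products now form a basis for all functions of the data blocks, and expanding a function in this basis loses a factor $e^{O(m)}$. In the last period, use step 2 to make the remaining chains visible. By choosing the starting period, we can reach any desired time with less than one further period of skipped steps. These $O(y^{3/4})$ extra steps cost $e^{o(\Lambda)}$. The past is symmetric, because the chains are reversible and the reversed schedule has the same form.

For (ii), run $r=\lceil(\rho\ln k)/\Delta\rceil$ periods, so that $N_r\ge k^a$ with $a=\lfloor\rho b\rfloor$. In each data block, use two transfers to send $\phi_1,\dots,\phi_{k^a}$ to the indicators of the states of its first $a$ chains. Both families span $T$-invariant spaces, so each of the $2n$ transfers costs $e^{O(m)}$. Now $na=\rho m-O(b)$ chains are visible, and $O(\sqrt y)$ further reads bring the number to $\rho m$. The chains are exchangeable, so we may label them so that the visible set is $A$. The additional cost is $e^{o(\Lambda)}$, and (7) gives the claim. ∎

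**Theorem 2** *Consider the factorial HMM of Section 3.*

*(i) For all tables and all windows,*
$$\beta\le e^{-(\Phi(\ln k)-o(1))\Lambda},\qquad\alpha\le e^{-(2\Phi(\ln k)-o(1))\Lambda}.$$

*(ii) The periodic tables of Algorithm 1 attain both exponents at every separator $S_t$ simultaneously, with windows of length $O(m/\ln q)$.*

*(iii) For each $R\in[0,\ln k]$, the supremum of $\sigma_{\lceil e^{Rm}\rceil}(\mathbb P(\mathscr O|S_0))$ over tables and windows is $e^{-(\Phi(R)+o(1))\Lambda}$.*

*Proof.* Write $F=\mathbb P(\mathscr O|S_0)$ and $F_-=\mathbb P(\mathscr O_-|S_0)$, so that $\mathbb P(\mathscr O,\mathscr O_-)=F\Pi F_-^\top$. By (1), $\alpha\le\sigma_{\lceil K/2\rceil}(F)\,\sigma_{\lceil K/2\rceil}(F_-)$. All the upper bounds now follow from Proposition 1.

Suppose $A$ is visible at cost $C$ from a window of length $O(y)$. The window has $e^{O(m)}$ states. So every $u$ in a space of dimension $k^{|A|}$ equals $F^\top\Psi$ for some $\Psi$ with $\|\Psi\|_2\le Ce^{O(m)}\|u\|_2$. This gives $\sigma_{k^{|A|}}(F)\ge e^{-O(m)}/C$. The lower bounds follow from Proposition 2 and from $\alpha\ge\sigma_K(F)\sigma_K(\Pi)\sigma_K(F_-)$. ∎

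**Example.** For symmetric binary chains and $q$ a power of two, the obvious design reports $\log_2q$ new chains at each time, without noise. It gives $\beta=|\lambda_2|^{(1/2+o(1))m^2/\log_2q}$. The optimum replaces $\frac12$ by $\frac12-\frac1{4\ln2}\approx0.139$.

## 7 Discussion

The sufficient sample size in Theorem 1 of Parikh et al. (2012) contains the factor $\alpha^{-4}\beta^{-2d_{\max}}$, where $d_{\max}\ge m$ is the largest tensor order. For the factorial HMMs above, this factor is $\exp(\Omega(m^3/\ln q))$ for every choice of tables. Even a bound proportional to a fixed power of $1/\alpha$ or $1/\beta$ would be $\exp(\Omega(m^2/\ln q))$. Perturbing the observation tables or enlarging the windows cannot remove this cost.

Treewidth alone does not cause the effect. Take an HMM of order $m$ in which each hidden variable is a noisy copy of the one $m$ steps earlier and is observed through a fixed full-rank table. For adjacent windows of length $m$, the matrix $\mathbb P(\mathscr O,\mathscr O_-)$ is a Kronecker power, so $\alpha=e^{-O(m)}$. This model injects only $O(1)$ entropy per observation.

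We do not claim that estimating the observed distribution is hard. In fact, (4) shows that the numerical rank is small. Fix $q$. At most $(km)^i$ eigenvalues of $T$ exceed $|\lambda_2|^i$ in absolute value. Take $L=\lceil\sqrt{m\ln m}\rceil$, $i=\lceil c_0\sqrt{m/\ln m}\rceil$ and $j=Lq^L(km)^i$, with $c_0$ a large constant. It follows that, for any constant $C$, only $\exp(O_C(\sqrt{m\ln m}))=K^{o(1)}$ singular values of $\mathbb P(\mathscr O|S_0)$ exceed $K^{-C}$.

The upper bounds apply in particular to time-homogeneous tables. When $\ln q/\ln m\to\infty$, a homogeneous table also attains Theorem 2(ii). Build the schedule with alphabet size $\lfloor q/m\rfloor$. Let each observation consist of a uniformly random phase of the period together with a symbol from that phase's table. Restricting to outcomes in which all phases follow the schedule loses only a factor $m^{O(y)}=e^{o(\Lambda)}$.

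## 8 Sample Complexity

We finally show that recovering the parameters is expensive for every method, including EM. Suppose that $M$ and all tables except $\theta=\mathbb P(X_0|S_0)$ are known. A sample is an independent observation sequence of arbitrary length. Let $N^*$ be the least number of samples with which some estimator, for every $\theta$, recovers all entries of $\theta$ to within $1/10$ with probability at least $2/3$.

**Theorem 3** *Let $\gamma=\Phi(\frac12\ln k)$, which is positive.*

*(i) For every choice of the known tables, $N^*\ge e^{(2\gamma-o(1))\Lambda}$.*

*(ii) If all their entries are at least $e^{-o(m)}$, then $N^*\ge e^{(4\gamma-o(1))\Lambda}$.*

*(iii) There are known tables with entries at least $1/(2q)$ for which $N^*\le e^{(4\gamma+o(1))\Lambda}$.*

*Proof.* Let $L=\lceil y\ln k\rceil$. Give the estimator $X_0$ together with
$$Z=(S_{-L},X_{-L},\dots,X_{-1},X_1,\dots,X_L,S_L).$$
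The remaining observations can be simulated from $Z$ without knowing $\theta$. Note that $Z$ has $e^{O(m)}$ states.

The past and future are independent given $S_0$. So $\mathbb P(Z|S_0)$ is a column submatrix of $W_-\otimes W$, where $W_-$ is the analogue of $W$ for the past.

Put $J=K/(2+2\ln K)$. At most $J(1+\ln J)\le K/2$ pairs $(i,j)$ satisfy $ij\le J$. For every other pair, $\frac1m(\ln i+\ln j)\ge\ln k-o(1)$. Proposition 1 and the convexity of $\Phi$ then give
$$\sigma_i(W_-)\sigma_j(W)\le\tau:=e^{-(2\gamma-o(1))\Lambda}.$$
Hence $\mathbb P(Z|S_0)$ has norm at most $\tau$ on a subspace $\mathcal V$ of dimension at least $K/2$.

Let $f$ be a vertex of the polytope $\Pi^{-1}\mathcal V\cap[-1,1]^K$. At least $K/2$ of its coordinates equal $\pm1$. The vector $\eta=\mathbb P(Z|S_0)\Pi f$ satisfies $\|\eta\|_2\le\tau$ and $|\eta(z)|\le\mathbb P(z)$. Define two tables, supported on symbols $1$ and $2$, by
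$$\theta^\pm(1|s)=\tfrac12\pm\tfrac14f(s),\qquad\theta^\pm(2|s)=\tfrac12\mp\tfrac14f(s).$$
They differ by $\frac12$ on at least half of the hidden states, so a successful estimator distinguishes them.

The corresponding laws of $(Z,X_0)$ have masses $\frac12\mathbb P(z)\pm\frac14\eta(z)$. Their total variation distance is $\frac12\|\eta\|_1\le e^{O(m)}\tau$. Total variation is subadditive over independent samples, which proves (i).

Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, which is at most $2\sum_z\eta(z)^2/\mathbb P(z)$. Under the hypothesis of (ii), $\mathbb P(z)\ge e^{-O(m)-o(m)L}=e^{-o(\Lambda)}$. The divergence per sample is therefore at most $\tau^2e^{o(\Lambda)}$, and Pinsker's inequality proves (ii).

For (iii), split the chains into sets of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. By Proposition 2(ii) and reversibility, choose tables that make the first set visible from the future and the second from the past. Both costs are at most $e^{(\gamma+o(1))\Lambda}$.

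For a state $s=(s',s'')$, let $\Psi_{s'}$ and $\Psi_{s''}$ be the resulting estimators of the indicators of $s'$ and $s''$. Conditional independence given $S_0$ yields
$$\mathbb E\big[\Psi_{s'}\Psi_{s''}\mathbf 1[X_0=x]\big]=\mathbb P(S_0=s)\,\theta(x|s).$$
So each entry of $\theta$ has an unbiased estimator bounded by $e^{(2\gamma+o(1))\Lambda}$. Hoeffding's inequality and a union bound over the $qK$ entries finish the proof. ∎

For fixed $q$, the unknown table has only $O(K)$ entries. Yet even the most favorable choice of the other tables requires $K^{\Theta(\log K)}$ samples.

## 9 Conclusion

Many small observations can supply the rank that an observable representation needs, but the resulting conditioning degrades with the square of the entropy injected per clique. We have found the optimal constant in this law and the exact exponent for factorial HMMs. For tables bounded away from zero, we have also found the best-case sample exponent for estimating one table. We have not determined the optimal constants for nonreversible chains, or for time-homogeneous tables over a fixed alphabet. It also remains to be seen whether truncating to the numerical rank gives a provably efficient estimator of the observed distribution.
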